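\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SC}{\textnormal{\textsf{SetCover}}}
\newcommand{\DS}{\textnormal{\textsf{DominatingSet}}}
\newcommand{\IS}{\textnormal{\textsf{IndependentSet}}}
\newcommand{\fcLP}{\operatorname{fc}_{\mathrm{LP}}}
\newcommand{\fcSDP}{\operatorname{fc}_{\mathrm{SDP}}}
\newcommand{\psdrk}{\operatorname{rk}_{\mathrm{psd}}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
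\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}

\title{The logarithmic threshold for extended formulations of set cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to lower order terms, how well linear and semidefinite programs of a given size approximate weighted \SC{} in the worst case. The program may depend arbitrarily on the set system, but it has to work for all nonnegative weights. For systems with \(n\) elements and at most \(n\) sets, the best factor at polynomial or quasi-polynomial size is \(\ln n-\Theta(\ln\ln n)\). For fixed \(0<\delta<1\), the best factor at size \(2^{n^{\delta}}\) is \((1-\delta)\ln n\pm O((\ln\ln n)^2)\). Both statements hold for LPs and for SDPs, and also for weighted \DS{} on \(n\)-vertex graphs.

The lower bounds use no complexity assumption. They are obtained by non-affine reductions from the shifted Hamming matrices of Pelleriti and Pokutta. The main new tool is a covering gadget that keeps the number of sets small while losing almost nothing in the factor.
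\end{abstract}

\section{Introduction}

An extended formulation solves all instances of an optimization problem by optimizing different objectives over a single polyhedron or spectrahedron. A lower bound on its size rules out every linear or semidefinite relaxation of this kind at once, whatever the answer to the P vs.\ NP question. A long-standing aim is to develop such bounds into a full theory of inapproximability, parallel to the one based on the PCP theorem. Braun, Pokutta and Roy \cite{BPR} supplied a flexible notion of reduction for this purpose.

They also pointed out that the two theories can disagree. For \IS{}, the Lasserre hierarchy has integrality gap \(n^{1-\gamma}\) after polynomially many rounds. Yet every graph admits a linear-size LP, tailored to that graph, with factor \(2\sqrt n\) \cite{BFPS}. This is consistent with NP-hardness, because constructing the LP may take exponential time. So a threshold from the PCP world need not be the threshold for formulations that depend on the underlying structure.

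We settle this question for the basic covering problem. Given a set system on \(n\) elements, can a small LP or SDP, designed for that system, do substantially better than the factor \(\ln n\) of the textbook relaxation? We show that in general it cannot, and we find the rate at which the factor improves as the size grows. Roughly, size \(2^s\) buys the factor \(\ln(n/s)\), and semidefinite constraints give no advantage over linear ones.

\subsection*{Related Work}

For algorithms, logarithmic hardness of \SC{} is due to Lund and Yannakakis \cite{LY}, and the threshold \((1-o(1))\ln n\) to Feige \cite{Feige}. NP-hardness at every factor \((1-\varepsilon)\ln n\) was proved in \cite{Mosh,DS}. Under a stronger assumption Feige also obtained hardness of \(\ln n-O((\ln\ln n)^2)\). Trevisan \cite{Trev} treated sets of bounded cardinality. Cygan, Kowalik and Wykurz \cite{CKW} achieve the factor \((1-\delta)\ln n+O(1)\) in time about \(2^{n^\delta}\), and this exponent is essentially optimal under the Exponential Time Hypothesis \cite{CHK}. None of these hardness results implies a bound for formulations, whose coefficients are arbitrary reals that need not be computable.

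Logarithmic integrality gaps are known for particular hierarchies, namely Lov\'asz--Schrijver \cite{AAT} and Sherali--Adams \cite{CFG}. For arbitrary LPs, the closest result is that of Bazzi, Fiorini, Pokutta and Svensson \cite{BFPS} on vertex cover in hypergraphs. It excludes every constant factor for \SC{} at polynomial size; its proof was simplified in \cite{BPR}. We are not aware of an earlier logarithmic lower bound for general LP or SDP formulations of \SC{}.

General size bounds start with Yannakakis's factorization theorem \cite{Yann}. For constraint satisfaction problems they were developed in \cite{CLRS,KMR} for LPs and in \cite{LRS,KL} for SDPs. Pelleriti and Pokutta \cite{PP} recently proved exponential bounds from bounded independence. Their applications include vertex cover within factors below \(7/6\) and stable set within any constant factor. Their theorem is our base hard problem, and we use it as a black box.

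\subsection*{Contribution}

\begin{description}[leftmargin=1em,font=\normalfont\itshape]
\item[The threshold for small formulations.]
For weighted \SC{} with \(n\) elements and at most \(n\) sets, the best worst-case factor of polynomial-size LPs or SDPs is \(\ln n-\Theta(\ln\ln n)\). The standard LP is therefore optimal up to the constant in the second order term, and quasi-polynomial size does not change this.

\item[The trade-off between size and factor.]
For every \(\alpha\ge2\) and \(s\ge1\) we find a set system with at most \(s\,e^{\alpha}\alpha^{O(1)}\) elements on which the factor \(\alpha\) requires SDP size \(2^s\). Conversely, for \(2\le\alpha\le\ln n+2\), every system with \(n\) elements and \(m\) sets has an LP of factor \(\alpha\) and size \(2m\exp(15\alpha ne^{-\alpha})\). Our hard system has up to \(s\,\alpha^{O(\alpha)}\) sets. If the sets are to obey the same bound as the elements, then \(\alpha^{O(1)}\) becomes \(\alpha^{O(\ln\alpha)}\). Table~\ref{tab} lists consequences.

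\item[A covering gadget with delegation.]
In a formulation the set system is fixed and only the weights carry the instance. The system must thus contain the sets or the elements of all instances simultaneously. Done directly, this makes either the sets or the elements far too numerous. We extend the partition systems of \cite{LY,Feige} so that a rarely used part of each gadget is delegated to a second test. This allows us to encode one part of the instance in the sets and the other part in the elements.
\end{description}

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
Set systems & Size & No SDP achieves & An LP achieves\\\hline
at most \(n\) sets & \(2n\) to \(2^{\mathrm{polylog}\,n}\) & \(\ln n-O(\ln\ln n)\) & \(\ln n-\ln\ln n+4\)\\
at most \(n\) sets & \(2^{n^\delta}\) & \((1-\delta)\ln n-O((\ln\ln n)^2)\) & \((1-\delta)\ln n+\ln\ln n+4\)\\
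\(n^{O(\ln\ln n)}\) sets & \(2^{n^\delta}\) & \((1-\delta)\ln n-O(\ln\ln n)\) & \((1-\delta)\ln n+\ln\ln n+4\)\\
sets of cardinality \(\le\Delta\) & below \(2^{n/\Delta}\) & \(\ln\Delta-O(\ln\ln\Delta)\) & \(\ln\Delta+1\) \cite{Chv}
\end{tabular}
\caption{\label{tab}Worst-case factors for weighted \SC{} with \(n\) elements. Here \(0<\delta<1\) and a large \(\Delta\) are fixed, and \(n\) is large. The first two rows also apply to \DS{} on \(n\) vertices.}
\end{table}

\subsection*{Outline}

Section~\ref{sec:prelim} fixes the model and states the results that we cite. Section~\ref{sec:main} states the main theorems and derives their corollaries. Section~\ref{sec:red} sets up the reduction, which is applied in Section~\ref{sec:deleg} to the trade-off and in Section~\ref{sec:poly} to small formulations. The linear programs are given in Section~\ref{sec:upper}.

\section{Preliminaries}\label{sec:prelim}

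We write \([n]=\{1,\dots,n\}\), and \(\chi(\cdot)\) is the indicator of a statement. Constants in \(O(\cdot)\) are absolute unless stated otherwise.

\subsection{Optimization problems}

A \emph{set system} \(\HH=(U;S_1,\dots,S_m)\) is a finite nonempty set \(U\) of \emph{elements} with an indexed family of subsets whose union is \(U\). Repeated sets are allowed.

\begin{definition}[\(\SC(\HH)\)]
This is the minimization problem with
\begin{description}[nosep]
\item[instances] all weight vectors \(w\in\R^m_{\ge0}\);
\item[feasible solutions] all \emph{covers}, i.e., all \(I\subseteq[m]\) with \(\bigcup_{j\in I}S_j=U\);
\item[measure] \(w(I)=\sum_{j\in I}w_j\).
\end{description}
\end{definition}

Duplicating an element does not change the problem, so we need not distinguish between ``\(n\) elements'' and ``at most \(n\) elements''. For a graph \(G\), the problem \(\DS(G)\) is \SC{} for the system of closed neighborhoods in \(G\).

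\subsection{LP and SDP formulations}

We work in the model of \cite{BPZ,BPR}. Let \(\OPT(w)\) be the least weight of a cover.

\begin{definition}[Formulation]
An \emph{LP formulation} of \(\SC(\HH)\) with factor \(\alpha\ge1\) consists of a polyhedron \(P\), a point \(x^I\in P\) for every cover \(I\), and an affine function \(\ell_w\) for every instance \(w\), such that
\[
\ell_w(x^I)=w(I)\quad\text{for all covers }I,\qquad
\ell_w(x)\ge\OPT(w)/\alpha\quad\text{for all }x\in P.
\]
Its \emph{size} is the number of inequalities describing \(P\); equations are free. In an \emph{SDP formulation}, \(P\) is an affine section of the cone of \(r\times r\) positive semidefinite (psd) matrices, and the size is \(r\). The least sizes are denoted by \(\fcLP(\HH,\alpha)\) and \(\fcSDP(\HH,\alpha)\).
\end{definition}

Both quantities are nonincreasing in \(\alpha\), and \(\fcSDP\le\fcLP\). Every extended formulation of a relaxation of the set covering polyhedron with integrality gap at most \(\alpha\) is a formulation in this sense. This includes the levels of the usual hierarchies.

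The \emph{psd rank} \(\psdrk M\) of a nonnegative matrix is the least \(r\) such that \(M_{xy}=\Tr(A_xB_y)\) for some \(r\times r\) psd matrices \(A_x,B_y\). It is subadditive, and a nonnegative matrix of rank one has psd rank one. We need one direction of the factorization theorem.

\begin{theorem}[\cite{BPZ}, see also \cite{BPR}]\label{thm:fact}
Let \(r=\fcSDP(\HH,\alpha)\). There are \(r\times r\) psd matrices \(A_w,B_I\) and numbers \(u_w\ge0\) with \(w(I)-\OPT(w)/\alpha=\Tr(A_wB_I)+u_w\) for all instances \(w\) and covers \(I\).
\end{theorem}

Consequently, if we keep only rows \(w\) with \(\OPT(w)\ge\alpha\kappa\), the matrix with entries \(w(I)-\kappa\) has psd rank at most \(r+1\).

\subsection{Base hard problems}

A random string is \emph{\(t\)-wise uniform} if any \(t\) of its coordinates are uniformly distributed. Let \(\dist\) denote the Hamming distance of bit strings.

\begin{theorem}[{\cite[Example~1.2 and Corollary~3.6]{PP}}]\label{thm:PP}
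There are absolute constants \(C_1,C_2>0\) with the following property. Let \((\phi_x)_{x\in X}\) and \((\psi_y)_{y\in Y}\) be finite families of strings of \(p\) bits. Suppose that \(\phi_x\) and \(\psi_y\) are both \(2d\)-wise uniform for uniformly random \(x\) and \(y\), where \(d\ge1\). If \(0<\eta\le1\) and all entries of \(M_{xy}=\dist(\phi_x,\psi_y)/p-\eta\) are nonnegative, then
\[
\eta\exp\bigl(C_1d\eta^{3/2}\bigr)\le C_2(\psdrk M)^2 .
\]
\end{theorem}

Section~\ref{sec:poly} also uses parallel repetition. A \emph{projection game} is a two-player one-round game in which the questions and the first player's answer determine the only accepted answer of the second player. Its value \(\val(\mathcal G)\) is the largest winning probability.

\begin{theorem}[\cite{DS}]\label{thm:DS}
The \(r\)-fold parallel repetition of a projection game \(\mathcal G\) has value at most \((4\val(\mathcal G))^{r/4}\).
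\end{theorem}

\section{Inapproximability of \SC{} and \DS{}}\label{sec:main}

\begin{theorem}[SDP hardness of \SC{}]\label{thm:main}
There is an absolute constant \(C\) such that for all real \(\alpha\ge2\) and \(s\ge1\), and for each of the following three conditions, some set system \(\HH\) satisfies the condition and has \(\fcSDP(\HH,\alpha)\ge2^s\).
\begin{enumerate}[label=(\alph*),nosep]
\item The numbers of elements and of sets are at most \(s\,e^\alpha\alpha^{C\ln\alpha}\).
\item There are at most \(s\,e^\alpha\alpha^{C}\) elements and at most \(s\,\alpha^{C\alpha}\) sets, and every set has cardinality at most \(e^\alpha\alpha^C\).
\item The numbers of elements and of sets are at most \(e^\alpha(s\alpha)^{C}\).
\end{enumerate}
\end{theorem}

The matching upper bounds are LP versions of known algorithmic facts.

\begin{theorem}[Small LPs for \SC{}]\label{thm:upper}
Let \(\HH\) have \(n\ge3\) elements and \(m\) sets.
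\begin{enumerate}[label=(\roman*),nosep]
\item For \(2\le\alpha\le\ln n+2\) we have \(\fcLP(\HH,\alpha)\le2m\exp(15\alpha ne^{-\alpha})\).
\item We have \(\fcLP(\HH,\ln n-\ln\ln n+4)\le n+m\).
\end{enumerate}
\end{theorem}

Let \(\rho(n,\Sigma)\) be the infimum of all \(\alpha\) such that every system with at most \(n\) elements and at most \(n\) sets has a formulation of factor \(\alpha\) and size at most \(\Sigma\). The next statement holds whether ``formulation'' means LP or SDP.

\begin{corollary}\label{cor:threshold}
Fix \(\gamma>1\) and \(0<\delta<1\). For all large \(n\) and all \(2n\le\Sigma\le2^{(\ln n)^\gamma}\),
\begin{align*}
\ln n-O(\gamma\ln\ln n)&\le\rho(n,\Sigma)\le\ln n-\ln\ln n+4,\\
(1-\delta)\ln n-O((\ln\ln n)^2)&\le\rho\bigl(n,2^{n^\delta}\bigr)\le(1-\delta)\ln n+\ln\ln n+4 .
\end{align*}
The same bounds hold for \DS{} on graphs with at most \(n\) vertices. For \SC{} with \(n^{O(\ln\ln n)}\) sets, the second line holds with \(O(\ln\ln n)\) in place of \(O((\ln\ln n)^2)\).
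\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For the second one, note that the stated factor \(\alpha\) satisfies \(15\alpha ne^{-\alpha}\le0.3\,n^\delta\) for large \(n\).

For the first lower bound, apply Theorem~\ref{thm:main}(c) with \(s=2(\ln n)^\gamma\) and \(\alpha=\ln n-C(\gamma+1)\ln\ln n-C\). For the second, apply part~(a) with \(s=2n^\delta\) and \(\alpha=(1-\delta)\ln n-C(\ln\ln n)^2-1\). For the last claim, apply part~(b) with the same \(s\) and \(\alpha=(1-\delta)\ln n-C\ln\ln n-1\).

For \DS{}, take the hard system for \(\lfloor n/2\rfloor\). Form its incidence graph \(G\), and make the vertices that represent sets into a clique. Extend a weight vector \(w\) by giving each element the weight \(1+\sum_jw_j\). Every cover is then a dominating set of the same weight, and the two optima agree. Hence a formulation of \(\DS(G)\) restricts to one of \(\SC(\HH)\).
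\end{proof}

\begin{corollary}\label{cor:delta}
For every large enough \(\Delta\) and every \(n\ge\Delta\), some system with at most \(n\) elements and sets of cardinality at most \(\Delta\) requires SDP size \(2^{n/\Delta}\) for the factor \(\ln\Delta-C\ln\ln\Delta\).
\end{corollary}

\begin{proof}
For this factor \(\alpha\) we have \(e^\alpha\alpha^C\le\Delta\). Apply Theorem~\ref{thm:main}(b) with \(s=n/\Delta\).
\end{proof}

\begin{remark}
The hard systems come from probabilistic arguments, and the hard instances use non-unit weights. We do not determine the constant in front of \(\ln\ln n\). We also do not know whether the term \((\ln\ln n)^2\) in Corollary~\ref{cor:threshold} can be lowered to \(\ln\ln n\) with polynomially many sets.
\end{remark}

\section{Reducing shifted Hamming distance to \SC{}}\label{sec:red}

To prove Theorem~\ref{thm:main} we put
\[
a=\max\{144^2,\lceil\alpha\rceil+2\}
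\]
and show hardness for the factor \(a-2\ge\alpha\). Since \(\alpha\ge2\) and \(a=\alpha+O(1)\), bounds of the shape in the theorem may be proved with \(a\) in place of \(\alpha\).

\subsection{A locally independent linear system}

Sparse random systems with a linear code on every constraint are a standard source of hierarchy gaps \cite{Grig,Sch,Tul,BCGVZ}. We need a version that is sound against lists of values.

Let \(k\ge5\) and \(d\ge1\) be integers. Put \(D=k^4\) and \(N=2dk^{30}\), and let \(q\) be the least power of two with \(q\ge k^{14}\). We regard \([k]\) as a subset of \(\F_q\).

The \emph{constraints} are the numbers \(u\in[N]\). The \emph{variables} form disjoint sets \(B_1,\dots,B_k\) of size \(N/D\), with union \(B\). Given \(D\)-to-one maps \(\pi_i\colon[N]\to B_i\), the \emph{edge} \((u,i)\in E=[N]\times[k]\) joins \(u\) to \(\pi_i(u)\). So every constraint has \(k\) neighbors and every variable has \(D\) neighbors.

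A \emph{label} is a polynomial over \(\F_q\) of degree at most one. Let \(\mathcal A\) be the set of all \(q^2\) labels, and let \(\Omega=\mathcal A^{N}\times\F_q^B\). Define the linear map \(z\colon\Omega\to\F_q^E\) by
\[
z(x)_{u,i}=g_u(i)+y_{\pi_i(u)}\qquad\text{for }x=(g,y).
\]
For a right-hand side \(\beta\in\F_q^E\), the \emph{value} of a label \(g\) on the edge \((u,i)\) is \(g(i)+\beta_{u,i}\). If \(\beta=z(x)\), then the value of \(g_u\) on \((u,i)\) is \(y_{\pi_i(u)}\), as the characteristic is two. Given lists \(L_v\subseteq\F_q\) for \(v\in B\), call \(u\) \emph{exceptional} if there is a label whose value on \((u,i)\) lies in \(L_{\pi_i(u)}\) for three different \(i\).

\begin{lemma}\label{lem:system}
There are maps \(\pi_1,\dots,\pi_k\) and a vector \(b\in\F_q^E\) such that:
\begin{enumerate}[label=(\arabic*),nosep]
\item for uniformly random \(x\in\Omega\), the string \(z(x)\) is \(2d\)-wise uniform;
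\item for every \(\beta\in b+z(\Omega)\) and all lists of cardinality at most \(k\), fewer than \(N/k\) constraints are exceptional.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) It suffices that any \(2d\) coordinates of \(z\) are linearly independent. Consider a dependency with support \(F\subseteq E\), where \(1\le t=|F|\le2d\). A variable meeting \(F\) meets at least two of its edges, for otherwise \(y_v\) does not cancel. A constraint meeting \(F\) meets at least three, since evaluations at two distinct points are independent on \(\mathcal A\).

Thus \(F\) meets at most \(t/3\) constraints, and the number of such \(F\) is at most
\[
\binom N{\lfloor t/3\rfloor}\binom{k\lfloor t/3\rfloor}{t}\le(3eN/t)^{t/3}k^t .
\]
Choose the \(\pi_i\) independently and uniformly, and reveal the variables on the edges of a fixed \(F\) one by one. At least \(t/2\) of them must repeat an earlier variable. Given the past, a repeat has probability at most \(tD/(N-t)\le2tD/N\le1\). So the probability of some dependency with \(|F|=t\) is at most
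\[
(3eN/t)^{t/3}k^t\cdot2^t(2tD/N)^{t/2}\le\bigl(6k^3(t/N)^{1/6}\bigr)^t\le(6/k^2)^t\le4^{-t}.
\]
These bounds sum to less than one.

(2) Fix the maps and choose \(b\) uniformly. For fixed lists and \(\beta=b\), the constraints are exceptional independently, each with probability at most \(q^2\binom k3(k/q)^3\le k^6/(6q)\). The probability that at least \(N/k\) are exceptional is therefore at most
\[
\bigl(ek\cdot k^6/(6q)\bigr)^{N/k}\le q^{-N/(2k)}.
\]
There are \(N/k^3\) variables, so there are at most \((q^{2k})^{N/k^3}=q^{2N/k^2}\) choices of lists. As \(k\ge5\), some \(b\) works for all of them. Adding \(z(g,y)\) to \(b\) only translates the labels at \(u\) by \(g_u\) and the list at \(v\) by \(y_v\). Hence the property holds on all of \(b+z(\Omega)\).
\end{proof}

From now on the \(\pi_i\) and \(b\) are as in the lemma. Using the translates of one unsatisfiable right-hand side as the instances is an idea from \cite{PP}.

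\subsection{The reduction}

A \emph{window} is a finite sequence of edges. A family of windows is \emph{balanced} if all edges occur equally often in it, counted with multiplicity. The following lemma is a reduction with distortion in the sense of \cite{BPR}. The second sum in \eqref{eq:reduction} is its non-affine part.

\begin{lemma}\label{lem:reduction}
Let \(J_1,\dots,J_R\) be a balanced family of nonempty windows, and let \(\kappa,\theta,W>0\). Suppose that a set system \(\HH\) has covers \(I^x\) for \(x\in\Omega\) and weights \(w_\beta\) for \(\beta\in b+z(\Omega)\) with
\begin{align}
w_\beta(I^x)&=\kappa+W\sum_{j=1}^R\chi\bigl(\beta|_{J_j}\ne z(x)|_{J_j}\bigr),\label{eq:complete}\\
\OPT(w_\beta)&\ge(a-2)(\kappa+\theta).\label{eq:sound}
\end{align}
Put \(\eta=\theta/(W\log_2q\cdot\sum_j|J_j|)\). Then
\begin{equation}\label{eq:size}
\fcSDP(\HH,a-2)\ge\sqrt{\eta/C_2}\,\exp\bigl(C_1d\eta^{3/2}/2\bigr)-1-\sum_jq^{|J_j|}.
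\end{equation}
\end{lemma}

\begin{proof}
Write field elements as strings of \(\log_2q\) bits. Index rows by \(x'\in\Omega\), with string \(\beta=b+z(x')\), and columns by \(x\in\Omega\), with string \(z(x)\). Both families are \(2d\)-wise uniform as bit strings. Let \(M\) be their shifted Hamming matrix with shift \(\eta\), and let \(\dist_j\) be the distance between \(\beta|_{J_j}\) and \(z(x)|_{J_j}\) in bits. By balancedness and \eqref{eq:complete},
\begin{equation}\label{eq:reduction}
\frac\theta\eta M_{x'x}=W\sum_j\dist_j-\theta
=\bigl[w_\beta(I^x)-\kappa-\theta\bigr]+W\sum_j\bigl[\dist_j-\chi(\dist_j>0)\bigr].
\end{equation}
By \eqref{eq:sound} and Theorem~\ref{thm:fact}, the first bracket is nonnegative and has psd rank at most \(\fcSDP(\HH,a-2)+1\). The \(j\)th bracket of the last sum is nonnegative and has at most \(q^{|J_j|}\) distinct columns, so its psd rank is at most that number. In particular \(M\ge0\), which forces \(\eta\le1\). Now apply Theorem~\ref{thm:PP}.
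\end{proof}

In both applications we will have, with constants independent of \(d\),
\begin{equation}\label{eq:params}
1/\eta\le a^{O(1)}\qquad\text{and}\qquad\sum_jq^{|J_j|}\le d^{O(1)}e^{O(a\ln a)}.
\end{equation}
We then choose \(d=\lceil s\rceil a^{C_3}\) for a large absolute integer \(C_3\). The exponent in \eqref{eq:size} is at least \(\lceil s\rceil a^{C_3-O(1)}\), whereas \(\ln(1/\eta)\) and the logarithm of the subtracted terms are \(O(\ln\lceil s\rceil+C_3\ln a+a\ln a)\). So \eqref{eq:size} gives
\begin{equation}\label{eq:choice}
\fcSDP(\HH,a-2)\ge2^s,\qquad\text{with}\quad N\le s\,a^{O(1)}\quad\text{whenever }k\le a^3 .
\end{equation}

\subsection{Sampling the elements}

Our gadgets are described by events in a probability space. As usual for partition systems \cite{LY,Feige}, a small sample of points serves as the ground set.

\begin{lemma}\label{lem:sample}
Given \(R\ge1\) events in a finite probability space and \(T\ge0\), there is a set \(\mathcal F\) of at most \(\lceil Re^T\rceil\) points with the following property. If the union of some of the events has probability at most \(1-e^{-T}\), then it does not contain \(\mathcal F\).
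\end{lemma}

\begin{proof}
Draw \(\lceil Re^T\rceil\) independent points. The failure probability is at most \(2^R(1-e^{-T})^{Re^T}\le(2/e)^R<1\).
\end{proof}

We will use the inequality
\begin{equation}\label{eq:log}
1-p\ge e^{-p-p^2}\qquad(0\le p\le1/2).
\end{equation}

\section{The trade-off: covering with delegation}\label{sec:deleg}

In this section we prove parts (a) and (b) of Theorem~\ref{thm:main}. We first explain the difficulty.

In Feige's gadget for a variable \(v\), an element assigns each possible value of \(v\) to one of the \(D\) neighbors of \(v\). A label covers the element if its value is assigned to its own constraint. Neighbors that agree on a value cover the whole gadget. If each neighbor instead buys \(a\) labels with unrelated values, a fraction of about \(e^{-a}\) stays uncovered.

With \(a\) labels, a constraint can agree with any prescribed assignment on \(2a\) of its variables. This suggests using \(K=\Omega(a)\) variables per constraint. But a fixed system then needs a set for each of the \(q^K=e^{\Omega(a\ln a)}\) right-hand sides of a constraint, many more than the roughly \(e^a\) elements of a gadget. Putting the right-hand sides into the elements would instead require \(q^D\) copies of every gadget.

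We allow \(K\) to be smaller, and accept that about \(a/K\) values of each variable are shared by most neighbors. One neighbor hands a small part of its responsibility to a further variable. This makes each shared value cost only a factor \(a^{-O(1)}\) in the uncovered fraction. The extra test involves a single right-hand side, so \(q\) copies of the gadget suffice.

\subsection{The set system}

Apply Lemma~\ref{lem:system} with \(k=a^3\), so that \(D=a^{12}\) and \(q\le2a^{42}\). Fix an integer \(1\le K\le a\). Indices \(i\le K\) and their variables are called \emph{main}. Indices \(i'>K\) and their variables are called \emph{auxiliary}, and \(B'\) is the set of auxiliary variables.

Let \(f\colon\F_q\to[D]\) be a uniformly random function. Independently, let \(h\subseteq\F_q\) contain each field element independently with probability \(a^{-2}\). For \(2\le j\le D\) and \(c,c'\in\F_q\) consider the events
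\[
X_{j,c}=\{f(c)=j\},\qquad Y_{c,c'}=\{f(c)=1,\ c'\notin h\},\qquad Z_{c'}=\{c'\in h\}.
\]
For all \(c,c'\), the events \(X_{2,c},\dots,X_{D,c},Y_{c,c'},Z_{c'}\) cover the whole space. Let \(\mathcal F\) be given by Lemma~\ref{lem:sample} for these events and
\[
T=a+180\,(a/K)\ln a .
\]
We identify each event with its intersection with \(\mathcal F\).

\paragraph{Elements.}
For every constraint \(u\), main index \(i\), auxiliary index \(i'\) and \(\xi\in\F_q\), take a disjoint copy of \(\mathcal F\), called the \emph{gadget} \((u,i,i',\xi)\). In this gadget, number the neighbors of \(\pi_i(u)\) as \(u_1=u,u_2,\dots,u_D\).

\paragraph{Sets.}
There are three kinds of sets. Each contains exactly the elements listed.
\begin{itemize}
\item A \emph{constraint set} \((\tilde u,g,\zeta)\), for \(\tilde u\in[N]\), \(g\in\mathcal A\) and \(\zeta\in\F_q^K\). In a gadget \((u,i,i',\xi)\) with \(\tilde u=u_j\) and \(j\ge2\), it contains \(X_{j,\,g(i)+\zeta_i}\). In a gadget with \(\tilde u=u\), it contains \(Y_{g(i)+\zeta_i,\ g(i')+\xi}\).
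\item A \emph{variable set} \((v',c')\), for \(v'\in B'\) and \(c'\in\F_q\). It contains \(Z_{c'}\) in every gadget \((u,i,i',\xi)\) with \(\pi_{i'}(u)=v'\).
\item A \emph{switch} \((u,i',\xi')\), for \(u\in[N]\), \(i'>K\) and \(\xi'\in\F_q\). It contains all of the gadget \((u,i,i',\xi)\) for every \(i\le K\) and every \(\xi\ne\xi'\).
\end{itemize}

\paragraph{Weights.}
Put \(W=a^2D\). For \(\beta\in b+z(\Omega)\), define \(w_\beta\) as follows.
\begin{itemize}
\item A constraint set \((u,g,\zeta)\) has weight \(1\) if \(\zeta=(\beta_{u,i})_{i\le K}\), and weight \(1+W\) otherwise.
\item A switch \((u,i',\xi')\) has weight \(0\) if \(\xi'=\beta_{u,i'}\), and weight \(W\) otherwise.
\item Every variable set has weight \(N/(a|B'|)\).
\end{itemize}
Constraint sets of weight \(1+W\) and switches of weight \(W\) are called \emph{expensive}.

As windows we take \(\{u\}\times[K]\) for every \(u\), and every auxiliary edge on its own. They partition \(E\).

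\subsection{Completeness and soundness}

\begin{lemma}[Completeness]\label{lem:comp}
For every \(x\in\Omega\) there is a cover \(I^x\) satisfying \eqref{eq:complete} with \(\kappa=N(1+1/a)\).
\end{lemma}

\begin{proof}
Let \(x=(g,y)\) and \(z=z(x)\). Take all constraint sets \((u,g_u,(z_{u,i})_{i\le K})\), all variable sets \((v',y_{v'})\), and all switches \((u,i',z_{u,i'})\). The formula for the weight is immediate.

A gadget \((u,i,i',\xi)\) with \(\xi\ne z_{u,i'}\) is covered by a switch. If \(\xi=z_{u,i'}\), put \(c=y_{\pi_i(u)}\) and \(c'=y_{\pi_{i'}(u)}\). The chosen sets contain \(X_{2,c},\dots,X_{D,c}\), \(Y_{c,c'}\) and \(Z_{c'}\) in this gadget, and so they cover it.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
For every \(\beta\in b+z(\Omega)\) we have \(\OPT(w_\beta)>aN\).
\end{lemma}

\begin{proof}
Choose any family of sets of total weight at most \(aN\). We will find an element that it misses. Let \(\Lambda_u\) be the set of labels of the chosen constraint sets at \(u\) that are not expensive. The weight bound shows that
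\begin{itemize}[nosep]
\item \(\sum_u|\Lambda_u|\le aN\);
\item at most \(a^2|B'|\) variable sets are chosen;
\item at most \(N/(aD)\) expensive sets are chosen.
\end{itemize}

\medskip\noindent\emph{Step 1: lists.}
Let \(v\in B_i\) be a main variable. Say that a neighbor \(u\) of \(v\) \emph{offers} \(c\) if some \(g\in\Lambda_u\) has value \(c\) on \((u,i)\). Let \(p_v(c)\) be the fraction of neighbors offering \(c\), and let \(\mu_v\) be the average of \(|\Lambda_u|\) over the neighbors. Then \(\sum_cp_v(c)\le\mu_v\). Put
\[
L_v=\{c:p_v(c)\ge1/a\}\ \text{ if }\mu_v\le a^2,\qquad L_v=\emptyset\ \text{ otherwise},
\]
and let \(\nu_v=\sum_{c\in L_v}p_v(c)\).

For an auxiliary variable \(v'\), let \(L_{v'}\) consist of those \(c'\) for which \((v',c')\) is chosen, provided there are at most \(a^3\) of them. Otherwise let \(L_{v'}=\emptyset\).

All lists have cardinality at most \(k=a^3\). By Lemma~\ref{lem:system}, fewer than \(N/k\) constraints are exceptional. For non-exceptional \(u\) and \(i\in[k]\), let \(\sigma(u,i)\) count the labels in \(\Lambda_u\) whose value on \((u,i)\) lies in \(L_{\pi_i(u)}\). For exceptional \(u\), let \(\sigma(u,i)=0\). In both cases
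\begin{equation}\label{eq:sigma}
\sum_{i\in[k]}\sigma(u,i)\le2|\Lambda_u| .
\end{equation}

\medskip\noindent\emph{Step 2: choosing a gadget.}
Pick \(u\in[N]\), \(i\le K\) and \(i'>K\) uniformly and independently. Put \(v=\pi_i(u)\) and \(v'=\pi_{i'}(u)\). These are uniform among the main and the auxiliary variables, respectively. Therefore
\[
\E\mu_v\le a,\qquad\E|L_{v'}|\le a^2,\qquad\E\sigma(u,i)\le2a/K,\qquad\E\sigma(u,i')\le\frac{2a}{k-K}\le\frac1a,
\]
where the last two bounds use \eqref{eq:sigma}. A non-exceptional neighbor \(\tilde u\) of \(v\) offers at most \(\sigma(\tilde u,i)\) members of \(L_v\), and an exceptional one offers at most \(k\). Averaging over the neighbors and then over \(v\) gives
\[
\E\nu_v\le2a/K+1\le3a/K .
\]
Hence the nonnegative random variable
\[
\Psi=(1+1/a)\mu_v+(1+2\ln D)\nu_v+2\sigma(u,i)\ln a+2a^{-2}|L_{v'}|
\]
satisfies
\[
\E\Psi\le a+3+(3+76\ln a)\,a/K\le a+82\,(a/K)\ln a .
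\]

Each of the following six events has probability at most \(1/a\):
\begin{enumerate}[label=(\arabic*),nosep]
\item \(\mu_v>a^2\);
\item more than \(a^3\) variable sets are chosen at \(v'\);
\item \(u\) is exceptional;
\item \(\sigma(u,i')\ge1\);
\item an expensive constraint set is chosen at some neighbor of \(v\);
\item an expensive switch is chosen at \((u,i')\).
\end{enumerate}
For (1), (2) and (4) this is Markov's inequality, and (3) has probability below \(1/k\). For (5), each expensive set affects one of the \(N/D\) variables in \(B_i\). For (6), each expensive switch affects one of the \(N(k-K)\) auxiliary edges.

We may therefore fix \((u,i,i')\) for which none of the six events occurs and
\[
\Psi\le\frac{\E\Psi}{1-6/a}\le(1+12/a)\,\E\Psi\le T .
\]

\medskip\noindent\emph{Step 3: an uncovered element.}
Consider the gadget \((u,i,i',\beta_{u,i'})\). Since (6) fails, no chosen switch meets it. Since (5) and (2) fail, the chosen sets meeting it are given by the lists \(\Lambda_{u_1},\dots,\Lambda_{u_D}\) and \(L_{v'}\). Write \(p=p_v\), and put
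\[
P=\{c:p(c)>1/2\},\qquad
Q=\{g(i')+\beta_{u,i'}:g\in\Lambda_u,\ g(i)+\beta_{u,i}\in P\}.
\]
As (1) fails, \(P\subseteq L_v\), and so \(|P|\le2\nu_v\). As (3) and (4) fail, \(|Q|\le\sigma(u,i)\) and \(Q\cap L_{v'}=\emptyset\).

Suppose that \((f,h)\) has the following properties:
\begin{itemize}[nosep]
\item for every \(c\notin P\), the neighbor \(u_{f(c)}\) does not offer \(c\);
\item for every \(c\in P\), we have \(f(c)=1\);
\item \(Q\subseteq h\) and \(L_{v'}\cap h=\emptyset\).
\end{itemize}
Then \((f,h)\) lies in none of the events that the chosen sets contribute to the gadget. Indeed, if \(X_{j,c}\) is contributed, then \(j\ge2\) and \(u_j\) offers \(c\), so \(f(c)\ne j\) whether or not \(c\in P\). If \(Y_{c,c'}\) is contributed, then either \(c\notin P\) and \(f(c)\ne1\), or \(c\in P\) and \(c'\in Q\subseteq h\). If \(Z_{c'}\) is contributed, then \(c'\in L_{v'}\), so \(c'\notin h\).

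The listed properties hold with probability
\[
\prod_{c\notin P}(1-p(c))\cdot D^{-|P|}\cdot a^{-2|Q|}\cdot(1-a^{-2})^{|L_{v'}|}.
\]
Values outside \(L_v\) have \(p(c)<1/a\), so \(\sum_cp(c)^2\le\mu_v/a+\nu_v\). By \eqref{eq:log}, the probability is at least \(e^{-\Psi}\ge e^{-T}\). Lemma~\ref{lem:sample} now yields an uncovered element of the gadget.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Put \(\theta=N/a\). Then \((a-2)(\kappa+\theta)=(a-2)(1+2/a)N\le aN\), so Lemmas~\ref{lem:comp} and~\ref{lem:sound} verify the hypotheses of Lemma~\ref{lem:reduction}. We have \(\eta=1/(aWk\log_2q)\) and \(\sum_jq^{|J_j|}\le Nq^K+Nkq\). Thus \eqref{eq:params} holds, and \eqref{eq:choice} gives size at least \(2^s\) with \(N\le s\,a^{O(1)}\).

There are \(NK(k-K)q\) gadgets, each with at most \(\lceil(Dq+q^2+q)e^T\rceil\) elements. Every set meets at most \(KDkq\) gadgets. Consequently the system has
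\[
\text{at most }s\,e^aa^{O(a/K)}\text{ elements}\qquad\text{and}\qquad\text{at most }3Nq^{K+2}\text{ sets},
\]
and every set has cardinality at most \(e^aa^{O(a/K)}\).

The choice \(K=a\) gives (b). For (a), take \(K=\lceil a/\ln q\rceil\). Then \(q^{K+2}\le e^aq^3\) and \(a/K\le\ln q=O(\ln a)\).
\end{proof}

\section{The second order term for small formulations}\label{sec:poly}

Part (c) of Theorem~\ref{thm:main} allows a polynomial loss in \(s\). We can therefore afford a constant number of parallel repetitions. These make shared values rare while keeping the right-hand sides short, and the plain gadget of \cite{Feige,Mosh} then suffices.

Apply Lemma~\ref{lem:system} with \(k=\lceil\sqrt a\rceil\ge144\), and put \(r=96\). For \(\beta\in b+z(\Omega)\), consider the following projection game. An edge \((u,i)\) is drawn uniformly. The first player receives \(u\) and answers with a label \(g\). The second receives \(\pi_i(u)\) and answers with \(c\in\F_q\). They win if \(g(i)+\beta_{u,i}=c\).

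Lemma~\ref{lem:system}, applied to lists of size one, bounds the value by \(1/k+2/k\). By Theorem~\ref{thm:DS}, the \(r\)-fold repetition has value at most
\begin{equation}\label{eq:rep}
(12/k)^{24}\le k^{-12}\le a^{-6}.
\end{equation}
Its questions are pairs \(\mathbf u\in[N]^r\) and \(\mathbf v\in B^r\) that are adjacent in every coordinate. Every \(\mathbf v\) has \(D^r\) such neighbors, which we number arbitrarily. A question pair is distributed as a uniform \(\mathbf v\) with a uniform neighbor \(\mathbf u\), and then \(\mathbf u\) is uniform too.

\paragraph{The set system.}
Let \(f\colon\F_q^r\to[D^r]\) be uniformly random, and put \(X_{j,c}=\{f(c)=j\}\) for all \(j\in[D^r]\) and \(c\in\F_q^r\). Let \(\mathcal F\) be given by Lemma~\ref{lem:sample} with \(T=a+6\). The elements form one copy of \(\mathcal F\) for each \(\mathbf v\in B^r\).

There is a set \((\mathbf u,\mathbf g,\zeta)\) for all \(\mathbf u\in[N]^r\), \(\mathbf g\in\mathcal A^r\) and \(\zeta\in\F_q^{r\times k}\). Suppose that \(\mathbf u\) is the \(j\)th neighbor of \(\mathbf v\in B_{i_1}\times\dots\times B_{i_r}\). In the copy of \(\mathbf v\), the set contains \(X_{j,c}\) for its \emph{value} \(c=(g_t(i_t)+\zeta_{t,i_t})_{t\le r}\). It contains no other elements.

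Put \(W=a^2D^r\). Under \(w_\beta\), the set has weight \(1\) if \(\zeta_{t,i}=\beta_{u_t,i}\) for all \(t\) and \(i\). Otherwise it is \emph{expensive} and has weight \(1+W\). The window \(J_{\mathbf u}\) is the concatenation of \(\{u_1\}\times[k],\dots,\{u_r\}\times[k]\). These \(N^r\) windows form a balanced family.

\begin{lemma}[Completeness]\label{lem:comp2}
For every \(x\in\Omega\) there is a cover \(I^x\) satisfying \eqref{eq:complete} with \(\kappa=N^r\).
\end{lemma}

\begin{proof}
Let \(x=(g,y)\). For every \(\mathbf u\), take the set with labels \(g_{u_1},\dots,g_{u_r}\) and \(\zeta_{t,i}=z(x)_{u_t,i}\). At \(\mathbf v\), all these sets have the same value \(c=(y_{v_t})_{t\le r}\), and the events \(X_{1,c},\dots,X_{D^r,c}\) cover \(\mathcal F\). The formula for the weight is immediate.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound2}
For every \(\beta\in b+z(\Omega)\) we have \(\OPT(w_\beta)>aN^r\).
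\end{lemma}

\begin{proof}
Choose a family of weight at most \(aN^r\). Let \(\Lambda_{\mathbf u}\) be the set of label tuples of the chosen sets at \(\mathbf u\) that are not expensive. Let \(\mu_{\mathbf v}\) be the average of \(|\Lambda_{\mathbf u}|\) over the neighbors of \(\mathbf v\). Let \(p_{\mathbf v}(c)\) be the fraction of neighbors at which one of these sets has value \(c\). Then \(\sum_cp_{\mathbf v}(c)\le\mu_{\mathbf v}\), and \(\E\mu_{\mathbf v}=\E|\Lambda_{\mathbf u}|\le a\).

We claim that at most a fraction \(1/a\) of all \(\mathbf v\) have a value \(c\) with \(p_{\mathbf v}(c)\ge1/a\). Suppose not. Let the second player answer such a value whenever there is one, and let the first player answer a uniformly random member of \(\Lambda_{\mathbf u}\) whenever this set is nonempty. With probability at least \(a^{-2}\), some member of \(\Lambda_{\mathbf u}\) is a winning answer. With probability at most \(a^{-2}/2\), we have \(|\Lambda_{\mathbf u}|>2a^3\). So the players win with probability at least \(a^{-5}/4\), contradicting \eqref{eq:rep}.

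At most \(N^r/(aD^r)\) expensive sets are chosen. Hence at most a fraction \(1/a\) of all \(\mathbf v\) have a neighbor with a chosen expensive set. Among the \(\mathbf v\) of neither kind, one has \(\mu_{\mathbf v}\le a/(1-2/a)\le a+4\). By \eqref{eq:log}, a random \(f\) avoids all events contributed to its copy with probability
\[
\prod_c(1-p_{\mathbf v}(c))\ge\exp\bigl(-(1+1/a)(a+4)\bigr)\ge e^{-T}.
\]
By Lemma~\ref{lem:sample}, the family is not a cover.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By Lemmas~\ref{lem:comp2} and~\ref{lem:sound2}, Lemma~\ref{lem:reduction} applies with \(\theta=N^r/a\). Here \(\eta=1/(aWrk\log_2q)\) and \(\sum_{\mathbf u}q^{|J_{\mathbf u}|}=N^rq^{rk}\). Thus \eqref{eq:params} holds, and \eqref{eq:choice} gives size at least \(2^s\) with \(N\le s\,a^{O(1)}\).

The number of elements is at most \(|B|^r\lceil(Dq)^re^{a+6}\rceil\le e^a(sa)^{O(1)}\). The number of sets is
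\[
N^rq^{r(k+2)}=N^re^{O(\sqrt a\ln a)}\le e^a(sa)^{O(1)}.\qedhere
\]
\end{proof}

\section{Small LPs for \SC{}}\label{sec:upper}

It remains to prove Theorem~\ref{thm:upper}. Part (i) turns the idea of \cite{CKW}, which is to cover the last few elements optimally, into one LP for all weights; see \cite{CFG} for a related use of hierarchies. Part (ii) is Slav\'\i k's bound \cite{Slavik} in the case of unit weights. We include a short argument for general weights. In both parts the objective is \(\ell_w(x)=\sum_jw_jx_j\).

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
Put \(\tau=\lceil ne^{2-\alpha}\rceil\). Then \(1\le\tau\le n\) and \(\tau\le2ne^{2-\alpha}\). For every \(V\subseteq U\) with \(|V|=\tau\), form an acyclic network on the subsets of \(V\). It has an arc of color \(j\) from \(V'\) to \(V'\setminus S_j\) whenever \(V'\cap S_j\ne\emptyset\).

The LP has variables \(x_1,\dots,x_m\) and, for every \(V\), a unit flow from \(V\) to \(\emptyset\). For each \(V\) and \(j\), the total flow on arcs of color \(j\) is required to be at most \(x_j\). The number of inequalities is at most
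\[
\binom n\tau(m2^\tau+m)\le2m(2en/\tau)^\tau\le2m\,e^{\alpha\tau}\le2m\exp(15\alpha ne^{-\alpha}).
\]
The incidence vector of a cover extends to a feasible point: for each \(V\), follow a path that uses only sets of the cover. No color repeats on a path.

Now let \(x\) be feasible and put \(\omega=\ell_w(x)\). Decomposing the flows into paths shows that any \(\tau\) elements can be covered at weight at most \(\omega\). It also shows that \(x\ge0\) and \(\sum_{j:u\in S_j}x_j\ge1\) for every \(u\in U\).

Put \(\lambda=\ln(n/\tau)\le\alpha-2\), and choose each \(S_j\) independently with probability \(1-e^{-\lambda x_j}\). The expected weight is at most \(\lambda\omega\), and the expected number of uncovered elements is at most \(ne^{-\lambda}=\tau\). Split the uncovered elements into as few groups of cardinality at most \(\tau\) as possible. The expected number of groups is at most \(2\), and each can be covered at weight \(\omega\). Hence \(\OPT(w)\le(\lambda+2)\omega\le\alpha\omega\).
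\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
We use the standard LP, given by \(x\ge0\) and \(\sum_{j:u\in S_j}x_j\ge1\) for all \(u\in U\). Let \(x\) be feasible and put \(\omega=\ell_w(x)\). Let \(\omega_u\le\omega\) be the least weight of a set containing \(u\). Put \(\lambda=\ln n-\ln\ln n\), so that \(\lambda\ge\max\{1,(\ln n)/2\}\).

Order the sets by nonincreasing weight. Represent them by consecutive intervals of lengths \(\lambda x_j\), starting at \(0\). From each cell \([t,t+1)\), \(t=0,1,\dots\), draw an independent uniform point, and choose the set whose interval contains it, if any. The expected weight is at most \(\lambda\omega\). Then cover every remaining element \(u\) at weight \(\omega_u\).

Suppose that \(\omega_u>0\). The sets of weight at least \(\omega_u\) occupy an initial segment of length at most \(\lambda\omega/\omega_u\). So the intervals of the sets containing \(u\) meet at most \(R=2\lambda\omega/\omega_u\) cells. Let \(p_t\) be their total length in cell \(t\). Then \(\sum_tp_t\ge\lambda\), and \(\sum_tp_t^2\ge\lambda^2/R\) by Cauchy--Schwarz. Since \(1-p\le e^{-p-p^2/2}\) on \([0,1]\), the expected weight spent on \(u\) at the end is
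\[
\omega_u\prod_t(1-p_t)\le\omega_u\exp\Bigl(-\lambda-\frac{\lambda\omega_u}{4\omega}\Bigr)\le\frac{2\omega e^{-\lambda}}\lambda .
\]
Altogether \(\OPT(w)\le(\lambda+2ne^{-\lambda}/\lambda)\,\omega\le(\lambda+4)\,\omega\).
\end{proof}

\end{document}
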